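# Fixed Interference Prices Are Nearly Globally Optimal in Rayleigh-Fading MISO Networks with Many Antennas

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider sum-utility maximization for $K$ multiple-input single-output (MISO) links that treat interference as noise, with $N$ antennas per transmitter, independent Rayleigh fading and arbitrary path losses. The utilities vanish at zero, have relative risk aversion in $[0,2]$, and increase no faster than the Shannon rate. We show that interference prices need not follow the fading. There are prices, determined by the path losses, for which one local update per transmitter comes within $O(\sqrt{\log N/N})$ per user, in expectation, of the global optimum with full channel knowledge. The constant depends only on the largest direct signal-to-noise ratio, and not on $K$ or the cross gains. To the same accuracy, the optimum equals that of an explicit network without fading. In some networks every rule based on local channel knowledge loses $\Omega(1/\sqrt N)$ per user. If $K/N$ and the direct signal-to-noise ratios are bounded and $N$ is large, then prices within any fixed loss per user of the global optimum can be found in randomized polynomial time. If $K$ may be as large as $N^{1+c}$, then approximating the optimum is NP-hard.**

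## I. Introduction

Transmitters that share a band must trade their own signal strength against the interference they cause. In distributed interference pricing [2], each receiver publishes the marginal cost of interference, and each transmitter responds to those costs. Shi, Berry and Honig [1] showed that this procedure never decreases the sum utility of a MISO network, provided that the utilities are convex in the interference and every update uses current prices.

Monotonicity leaves two questions open. The first is the quality of the limit. Sum-rate maximization in MISO networks is NP-hard [3], and a stationary point carries no global guarantee. The second is overhead. Prices are reissued after every beam update, and the process must be repeated whenever the channels fade. The authors of [1] ask how far this exchange can be relaxed, and how many iterations are needed to reach a target utility.

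We answer both questions for large arrays under independent Rayleigh fading, with the *global* optimum as the target. At bounded direct signal-to-noise ratio (SNR), the results are as follows.

- Prices announced once, followed by one simultaneous update in each fading block, are optimal to within $O(\sqrt{\log N/N})$ per user. This holds uniformly over the number of users and the cross gains (Proposition 1).
- No rule without an exchange of fading information can improve this worst-case order by more than the factor $\sqrt{\log N}$ (Proposition 2).
- For bounded $K/N$ and large $N$, a randomized polynomial-time algorithm finds prices whose expected loss per user is below any fixed constant (Proposition 3). Some restriction on $K/N$ is necessary (Proposition 4).

The analysis starts from the convexity property identified in [1]. It lets us write the global optimum as a maximum, over only $K$ prices, of a sum of $K$ independent terms. Each term fluctuates so little that adapting the prices to the fading gains almost nothing.

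Beamformers with statistically chosen parameters have been proposed before. The closest work is that of Lee et al. [7] and Tabikh et al. [8], who derive such designs for the weighted sum rate from large-system approximations. Asymptotic optimality has been studied for max-min rates [9] and power minimization [10], which reduce to convex programs. The global methods in [4], [5] use full channel knowledge and have no polynomial time bound. Parameterizations of efficient beams are given in [6]. We know of no earlier guarantee relative to the global sum-rate optimum that is uniform over networks, and of no earlier approximation scheme for arbitrary cross gains.

Several of our tools are borrowed. The conjugate utility in (3) is used by Khan [11] to construct iterative algorithms. Equation (6) is the Tse–Hanly equation [12]. We also use an exact distribution due to Gao, Smith and Clark [13], and the exhaustive sampling technique of Arora, Karger and Karpinski [14].

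Section II analyzes fixed prices, and Section III shows how to compute them. Section IV gives two variations, and Section V concludes.

## II. MISO Networks with Fixed Prices

### A. System Model

There are $K$ transmitter-receiver pairs, with $N$ antennas at each transmitter and one at each receiver. The channel from transmitter $i$ to receiver $j$ is
$$\mathbf h_{ij}=\sqrt{g_{ij}}\,\mathbf z_{ij},$$
where the $\mathbf z_{ij}$ are independent $\mathcal{CN}(\mathbf 0,\mathbf I_N)$ vectors and the gains $g_{ij}\ge0$ are arbitrary constants. Power limits and noise levels are absorbed into the gains. The beams therefore satisfy $|\mathbf v_i|\le1$, and the signal-to-interference-plus-noise ratio (SINR) of user $i$ is
$$\gamma_i=\frac{|\mathbf h_{ii}^\dagger\mathbf v_i|^2}{1+\sum_{j\ne i}|\mathbf h_{ji}^\dagger\mathbf v_j|^2}.$$
Let $U(\mathbf v)=\sum_iu_i(\gamma_i)$. Our benchmark is $U^*=\max_{\mathbf v}U(\mathbf v)$, where the maximum is taken separately for each realization of all the channels.

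Throughout, each $u_i$ is differentiable and concave on $[0,\infty)$, and
$$u_i(0)=0,\qquad 0\le u_i'(\gamma)\le\frac1{1+\gamma},\qquad \tau\mapsto u_i(1/\tau)\text{ is convex}.\tag{1}$$
Concavity and the last condition are the requirement of [1] that $-\gamma u_i''/u_i'\in[0,2]$. The class contains $w_i\log(1+\gamma)$ for all weights $w_i\in[0,1]$. It excludes utilities that are unbounded below, such as $\log\gamma$. By (1),
$$u_i(\gamma)\le\log(1+\gamma),\qquad u_i(e^y\gamma)\le u_i(\gamma)+y\quad(y\ge0).\tag{2}$$

Let $S\ge1$ be an upper bound on the direct SNRs $Ng_{ii}$, and put
$$B=3+\log(1+S),\qquad \ell=\log(NB).$$
Logarithms are natural, $x_+=\max(x,0)$, and $\sigma(x)=x/(1+x)$.

### B. Fixed Pricing (FP) Algorithm

Define
$$\phi_i(x)=\inf_{\gamma>0}\,[u_i(\gamma)+x/\gamma],\qquad x\ge0.\tag{3}$$
For signal power $s\ge0$ and noise-plus-interference power $J\ge1$, Appendix A shows that
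$$u_i(s/J)=\max_{\pi\ge0}\,[\phi_i(\pi s)-\pi J].\tag{4}$$
The maximum is attained at $\pi=u_i'(s/J)s/J^2\in[0,1]$, which is the interference price of [1]. The FP algorithm uses (4) with prices that are never updated:

1) Prices $\boldsymbol\pi\in[0,1]^K$ are chosen from the gains $\{g_{ij}\}$ and announced once.

2) In each fading block, every transmitter $i$ chooses a solution $\mathbf v_i(\boldsymbol\pi)$ of
$$\max_{|\mathbf v|\le1}\ \phi_i(\pi_i|\mathbf h_{ii}^\dagger\mathbf v|^2)-\sum_{j\ne i}\pi_j|\mathbf h_{ij}^\dagger\mathbf v|^2.\tag{P$^i$}$$

Problem P$^i$ involves only the channels leaving transmitter $i$. It is a convex program once the phase of $\mathbf h_{ii}^\dagger\mathbf v$ is fixed. Let $V_i(\boldsymbol\pi)$ be its optimal value minus $\pi_i$, and let $\Phi=\sum_iV_i$.

### C. An Equivalent Network without Fading

The prices will come from the following deterministic network. Transmitter $i$ has a budget of $M>0$ antennas and uses power $p_i\in[0,1]$. It can remove a fraction $\theta_{ij}\in[0,1]$ of its amplitude at receiver $j$ by spending $\theta_{ij}^2$ antennas. The unspent antennas provide array gain. The optimal sum utility is
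$$D(M)=\max_{\mathbf p,\boldsymbol\theta}\ \sum_iu_i\!\left(\frac{g_{ii}\,p_i\,\big(M-\sum_{j\ne i}\theta_{ij}^2\big)}{1+\sum_{j\ne i}g_{ji}\,p_j\,(1-\theta_{ji})^2}\right),\tag{5}$$
subject to $\sum_{j\ne i}\theta_{ij}^2\le M$ for each $i$. Note that $D$ is nonnegative and nondecreasing.

The counterpart of $V_i$ in this network is
$$W_i^M(\boldsymbol\pi)=\max_{p_i,\boldsymbol\theta_i}\Big[\phi_i\Big(\pi_ig_{ii}p_i\big(M-\sum_{j\ne i}\theta_{ij}^2\big)\Big)-p_i\sum_{j\ne i}\pi_jg_{ij}(1-\theta_{ij})^2\Big]-\pi_i,$$
under the same constraints. Let $\Psi^M=\sum_iW_i^M$.

*Proposition 1:* Let $2\ell\le t\le N/18$, and let $\boldsymbol\pi^\circ$ maximize $\Psi^{N-t}$ over $[0,1]^K$. For every $K$ and all cross gains, the three numbers
$$\mathbb E\,U^*,\qquad \mathbb E\,U(\mathbf v(\boldsymbol\pi^\circ)),\qquad D(N)$$
lie in an interval of length at most $18tD(N)/N+15K\ell/t$. In particular, if $N\ge324\ell$ and $t=\sqrt{N\ell}$, then the length is at most
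$$18\sqrt{\ell/N}\,\big(D(N)+K\big)\le18BK\sqrt{\ell/N}.$$

Since $U^*\ge U(\mathbf v(\boldsymbol\pi^\circ))$ in every realization, the loss per user is also small with high probability. The algorithm of [1] can be started from $\mathbf v(\boldsymbol\pi^\circ)$, and by monotonicity it retains the guarantee. Proposition 1 then bounds the expected gain from all of its price updates combined. The constants have not been optimized, and the bound says little about small arrays.

The proof rests on three lemmas. For $\lambda>0$ define
$$X_i(\lambda)=\mathbf z_{ii}^\dagger\Big(\lambda\mathbf I+\sum_{j\ne i}\pi_jg_{ij}\mathbf z_{ij}\mathbf z_{ij}^\dagger\Big)^{-1}\mathbf z_{ii},\qquad \Lambda_i(m)=\sum_{j\ne i}\sigma(\pi_jg_{ij}m),$$
and let $m_i^M(\lambda)$ be the unique positive solution of
$$\lambda m+\Lambda_i(m)=M.\tag{6}$$

*Lemma 1:* We have $U(\mathbf v(\boldsymbol\pi))\ge\Phi(\boldsymbol\pi)$, $U^*=\max\Phi$ and $D(M)=\max\Psi^M$, with maxima over $[0,1]^K$. Moreover,
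$$V_i=\inf_{\lambda>0}\big[\lambda+u_i(\pi_ig_{ii}X_i(\lambda))\big]-\pi_i,\qquad W_i^M=\inf_{\lambda>0}\big[\lambda+u_i(\pi_ig_{ii}m_i^M(\lambda))\big]-\pi_i.\tag{7}$$

*Lemma 2:* For $0<t<N$ and every $\boldsymbol\pi\in[0,1]^K$,
$$\mathbb E\,U^*\le D(N+t)+11K\ell/t,\qquad \mathbb E\,\Phi(\boldsymbol\pi)\ge\Psi^{N-t}(\boldsymbol\pi)-4K\ell/t.$$

*Lemma 3:* If $2\ell\le t\le N/9$, then $D(N-t)\ge(1-9t/N)\,D(N+t)$.

The $t$ spare antennas in Lemma 2 are what make the result uniform. A transmitter that is asked to null about $N$ receivers has an array gain with large relative fluctuations. A margin of $t$ antennas controls them whatever the gains are, and Lemma 3 shows that the optimum is insensitive to this margin. The lemmas are proved in Appendices A and B.

*Proof of Proposition 1:* By Lemmas 1 and 2, all three numbers lie between $D(N-t)-4K\ell/t$ and $D(N+t)+11K\ell/t$. By Lemma 3, $D(N+t)\le2D(N-t)\le2D(N)$, and hence $D(N+t)-D(N-t)\le18tD(N)/N$. Finally, $D(N)\le K\log(1+S)$. ■

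### D. The Cost of Exchanging Nothing

Call a beamforming rule *local* if each $\mathbf v_i$ depends only on $\{\mathbf h_{ij}\}_{j=1}^K$, on the gains, and on shared randomness independent of the fading. The FP algorithm is local.

*Proposition 2:* There is a constant $c>0$ with the following property. For every sufficiently large $N$ there is a network with $K=2N$, $S=1$ and $u_i=\log(1+\gamma)$ in which every local rule satisfies $\mathbb E[U^*-U]\ge cK/\sqrt N$.

See Appendix C. Thus, at fixed $S$, the worst-case value of exchanging fading information lies between $\Omega(1/\sqrt N)$ and $O(\sqrt{\log N/N})$ per user.

## III. Computing the Prices

Problem (5) is not convex, so Proposition 1 does not by itself give an efficient algorithm. However, $W_i^M$ depends on the other users' prices only through $\Lambda_i$, to which each user contributes at most one. When $K=O(N)$, a sample of users whose size does not grow with $K$ estimates $\Lambda_i$ to within a small fraction of $N$. We can afford to try every quantized assignment of prices to such a sample.

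For $0<\eta\le1$, define the price grid
$$\Pi_\eta=\{0\}\cup\{e^{-k\eta}:k=0,1,\dots,\lceil\eta^{-1}\log(S/\eta^2)\rceil\},\qquad L=|\Pi_\eta|.$$
Suppose that $K\le\beta N$ with $\beta\ge1$. Given $\varepsilon\in(0,1)$, put $\eta=\varepsilon/50$, $\Delta=\eta N$ and $\mathcal M=\{Nx/\eta:x\in\Pi_\eta,\ x>0\}$. For a function $f$ on $\mathcal M$, let
$$R_i(x;f)=\min_{m\in\mathcal M}\big[u_i(xg_{ii}m)+f(m)_+/m\big]-x.$$
The algorithm is as follows:

1) Draw $n=\lceil3\beta\eta^{-2}\log(4\beta BL/\eta^2)\rceil$ users $j_1,\dots,j_n$ independently and uniformly.

2) For each guess $(x_1,\dots,x_n)\in\Pi_\eta^n$, form
$$\hat\Lambda_i(m)=\frac Kn\sum_{k:\,j_k\ne i}\sigma(x_kg_{ij_k}m),\qquad r_i(x)=R_i(x;N-4\Delta-\hat\Lambda_i).$$
Solve the following linear program over probability distributions $y_i$ on $\Pi_\eta$ and numbers $e_i\ge0$:
$$\begin{aligned}\max\quad&\sum_i\sum_xy_i(x)r_i(x)-B\sum_ie_i\\ \text{s.t.}\quad&\sum_{j\ne i}\sum_xy_j(x)\,\sigma(xg_{ij}m)\le\hat\Lambda_i(m)+(1+e_i)\Delta.\end{aligned}\tag{8}$$
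The constraint is imposed for all $i$ and all $m\in\mathcal M$ with $\hat\Lambda_i(m)\le N-4\Delta$.

3) For each guess, form a candidate $\boldsymbol\pi$ by drawing each $\pi_j$ independently from $y_j$.

4) Output the candidate $\hat{\boldsymbol\pi}$ with the largest score $\hat\Psi(\boldsymbol\pi)=\sum_iR_i(\pi_i;N-\Delta-\Lambda_i)$.

*Proposition 3:* There is an absolute constant $C$ such that, if $K\le\beta N$ and $N\ge C\ell/\varepsilon^2$, then for all cross gains
$$\mathbb E\,U(\mathbf v(\hat{\boldsymbol\pi}))\ge(1-\varepsilon)\,\mathbb E\,U^*-\varepsilon K.$$
The expectation on the left includes the algorithm's random choices. The algorithm solves $\exp\!\big(O(\beta\varepsilon^{-2}\log^2(\beta B/\varepsilon))\big)$ linear programs, each with $O(KL)$ variables and constraints.

See Appendix D. For fixed $\beta$, $\varepsilon$ and $S$, the number of linear programs is a constant. With efficiently computable utilities, the running time is therefore polynomial in $K$.

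For the unweighted sum rate, suppose also that every $Ng_{ii}$ is at least some fixed $S_0>0$. Zero-forcing among $\lceil\min(K,N)/2\rceil$ users gives $\mathbb E\,U^*\ge c(\beta,S_0)K$ for a positive constant $c(\beta,S_0)$. Rescaling $\varepsilon$ then yields a factor $1-\varepsilon$ with no additive term.

The restriction on the load cannot simply be dropped.

*Proposition 4:* There is $\varepsilon_0>0$ such that, for every fixed $c>0$, it is NP-hard to compute $\mathbb E\,U^*$ to within $\varepsilon_0K$ in networks with $K\le N^{1+c}$. This holds with $u_i=\log(1+\gamma)$, $S=1$ and bounded cross gains.

See Appendix E.

## IV. Variations

The weights in Proposition 1 are arbitrary, so the result extends to the whole region of long-term rates.

*Corollary 1:* Let $N\ge324\ell$, and let $\mathbf r$ be the vector of expected rates of any beamforming policy with full channel knowledge. Let $\mathcal R$ be the closed convex hull of the expected rate vectors of the FP algorithm, over all prices and all weighted rate utilities with weights in $[0,1]$. Then some $\mathbf r'\in\mathcal R$ satisfies $\sum_i(r_i-r_i')_+\le18BK\sqrt{\ell/N}$.

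*Proof:* Proposition 1 gives this bound for $\max_{\mathbf w\in[0,1]^K}\min_{\mathbf r'\in\mathcal R}\mathbf w^T(\mathbf r-\mathbf r')$. Both sets are compact and convex, so the maximum and minimum can be exchanged. ■

Proposition 3 also extends to arbitrarily large networks that consist of weakly coupled clusters.

*Corollary 2:* Let $N\ge C\ell/\varepsilon^2$. Partition the users into clusters of size at most $\beta N$, and let $\nu_j$ be the sum of $g_{ij}$ over transmitters $i$ outside the cluster of $j$. If each cluster computes its prices and beams in isolation, then
$$\mathbb E\,U\ge(1-\varepsilon)\,\mathbb E\,U^*-\varepsilon K-\sum_j\log(1+\nu_j).$$

*Proof:* Deleting the links between clusters cannot decrease $U^*$, and Proposition 3 then applies to each cluster. The beams are independent of the deleted channels, so restoring them adds interference $I_j'$ at receiver $j$ with $\mathbb EI_j'\le\nu_j$. By (2), user $j$ loses at most $\log(1+I_j')$. Jensen's inequality completes the proof. ■

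## V. Conclusions

With many transmit antennas, independent Rayleigh fading and bounded direct SNRs, interference prices need only track the path losses. Prices taken from the deterministic network (5) approach the global optimum per user, and the worst-case rate of approach is the best possible for local rules up to a factor $\sqrt{\log N}$. At bounded load, near-optimal prices can be computed in polynomial time.

We have not closed the logarithmic gap. The search in Section III is centralized and has large constants, so a practical distributed method with the same guarantee remains to be found. Correlated fading and multiple receive antennas are also open.

## Appendix A

*Proof of Lemma 1:* We omit the user index on $u$ and $\phi$. As an infimum of nondecreasing affine functions, $\phi$ is concave and nondecreasing, and $\phi(0)=0$. Taking $\gamma=\sqrt x$ and $\gamma=x$ in (3) gives
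$$\phi(x)\le2\sqrt x,\qquad \phi(x)\le1+\log(1+x).\tag{9}$$
In addition, $\phi(a^2)=\inf_{r>0}[u(ar)+a/r]$ is concave in $a\ge0$.

For $\gamma>0$ and $y\ge0$, (3) gives $\phi(\gamma y)\le u(\gamma)+y$. Equality holds at $y=\gamma u'(\gamma)$, since the convex function $\tau\mapsto u(1/\tau)+\gamma y\tau$ is then stationary at $\tau=1/\gamma$. Hence
$$u(\gamma)=\max_{y\ge0}\,[\phi(\gamma y)-y],\tag{10}$$
which is also true for $\gamma=0$. Setting $y=\pi J$ gives (4).

Sum (4) over the users and group the terms by transmitter:
$$U(\mathbf v)=\max_{\boldsymbol\pi\in[0,1]^K}\sum_i\Big[\phi_i(\pi_i|\mathbf h_{ii}^\dagger\mathbf v_i|^2)-\sum_{j\ne i}\pi_j|\mathbf h_{ij}^\dagger\mathbf v_i|^2-\pi_i\Big].$$
This shows that $U(\mathbf v(\boldsymbol\pi))\ge\Phi(\boldsymbol\pi)$. Exchanging the maxima over $\mathbf v$ and $\boldsymbol\pi$ gives $U^*=\max\Phi$. The same argument applied to (5) gives $D(M)=\max\Psi^M$.

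To prove (7), consider a convex cone carrying a nonnegative linear function $\alpha$ and two nonnegative convex quadratic forms $q$ and $r$, with $r>0$ away from the origin. We claim that
$$\sup_{r\le1}\,[\phi(\alpha^2)-q]=\inf_{\lambda>0}\Big[\lambda+u\Big(\sup\frac{\alpha^2}{q+\lambda r}\Big)\Big].\tag{11}$$
The objective is concave and the origin is strictly feasible. By Lagrange duality, the left side is therefore $\min_{\lambda\ge0}d(\lambda)$, where $d(\lambda)=\lambda+\sup[\phi(\alpha^2)-q-\lambda r]$. Since $d(\lambda)\le d(0)+\lambda$, we may take the infimum over $\lambda>0$ instead. Maximizing along each ray by means of (10) gives (11).

For $V_i$, use the cone $\operatorname{Re}\mathbf h_{ii}^\dagger\mathbf v\ge0$, with $\alpha=\sqrt{\pi_i}\operatorname{Re}\mathbf h_{ii}^\dagger\mathbf v$, $r=|\mathbf v|^2$, and $q$ the interference cost in P$^i$. The supremum of the ratio is $\pi_ig_{ii}X_i(\lambda)$.

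For $W_i^M$, write $c_j=\pi_jg_{ij}$, $p_i=\rho^2$ and $w_j=\rho(1-\theta_{ij})$. Use the convex cone
$$a,\rho\ge0,\qquad 0\le w_j\le\rho,\qquad a^2+\sum_{j\ne i}(\rho-w_j)^2\le M\rho^2,$$
with $\alpha=\sqrt{\pi_ig_{ii}}\,a$, $q=\sum_{j\ne i}c_jw_j^2$ and $r=\rho^2$. Since $\min_{\theta\in[0,1]}[\theta^2+x(1-\theta)^2]=\sigma(x)$,
$$\max_{\boldsymbol\theta}\Big[M-\sum_{j\ne i}\theta_j^2-m\Big(\lambda+\sum_{j\ne i}c_j(1-\theta_j)^2\Big)\Big]=M-\lambda m-\Lambda_i(m).$$
The right side vanishes at $m=m_i^M(\lambda)$, so the supremum of the ratio is $\pi_ig_{ii}m_i^M(\lambda)$. ■

For later use, (9) implies
$$0\le W_i^M+\pi_i\le B-2\qquad(M\le N).\tag{12}$$

## Appendix B

*Tail bounds:* We use the following result of [13]; see also [15]. Let $\lambda>0$ and $c_j\ge0$, and let $\mathbf z_0,\mathbf z_1,\dots$ be finitely many independent $\mathcal{CN}(\mathbf 0,\mathbf I_N)$ vectors. Write
$$G(x)=e^{\lambda x}\prod_j(1+c_jx)=\sum_{k\ge0}a_kx^k.$$
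Then $X=\mathbf z_0^\dagger(\lambda\mathbf I+\sum_jc_j\mathbf z_j\mathbf z_j^\dagger)^{-1}\mathbf z_0$ satisfies
$$\Pr(X>x)=\frac1{G(x)}\sum_{k<N}a_kx^k,\qquad x>0.$$

Apply this to $X_i(\lambda)$. The function $\log G$ is convex in $\log x$, with slope $\lambda x+\Lambda_i(x)$. Hence, with $m=m_i^M(\lambda)$, we have $G(x)\ge G(m)(x/m)^M$ for all $x>0$.

The coefficients $a_k$ are nonnegative. For $x\ge m$ this gives $\sum_{k<N}a_kx^k\le(x/m)^NG(m)$, and for $x\le m$ it gives $\sum_{k\ge N}a_kx^k\le(x/m)^NG(m)$. Taking $M=N+t$ in the first case and $M=N-t$ in the second, we obtain for all $y\ge0$
$$\Pr\big(X_i(\lambda)>e^ym_i^{N+t}(\lambda)\big)\le e^{-ty},\qquad \Pr\big(X_i(\lambda)<e^{-y}m_i^{N-t}(\lambda)\big)\le e^{-ty}.\tag{13}$$

*Quantizing prices:* Let $\pi$ attain the maximum in (4), and round it down to $\pi'\in\Pi_\eta$. If $\pi'>0$, then $\pi'/\pi\in[1-\eta,1]$, and concavity of $\phi_i$ gives $\phi_i(\pi's)-\pi'J\ge(1-\eta)u_i(s/J)$. If $\pi'=0$, then $\pi\le\eta^2/S$, and (9) gives $u_i(s/J)\le2\eta\sqrt{s/S}$. In both cases,
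$$\phi_i(\pi's)-\pi'J\ge(1-\eta)u_i(s/J)-2\eta\sqrt{s/S}.$$

Apply this to every user at an optimal operating point. In the fading network, $s\le|\mathbf h_{ii}|^2$, which has mean at most $S$. In (5), $s\le S$ when $M\le N$. Using (2) and Jensen's inequality in the first case, we get
$$\mathbb E\max_{\Pi_\eta^K}\Phi\ge\mathbb E\,U^*-\eta BK,\qquad \max_{\Pi_\eta^K}\Psi^M\ge(1-\eta)D(M)-2\eta K\quad(M\le N).\tag{14}$$

*Proof of Lemma 2:* Fix $\boldsymbol\pi$. Evaluate the formula for $V_i$ in (7) along a deterministic sequence of values of $\lambda$ that approaches the infimum for $W_i^{N+t}$. By (2) and (13),
$$\Pr(V_i-W_i^{N+t}>y)\le e^{-ty},\qquad y\ge0.$$
The $V_i$ depend on disjoint sets of channels and are therefore independent. It follows that
$$\mathbb E\exp\Big(\frac t2\big[\Phi(\boldsymbol\pi)-\Psi^{N+t}(\boldsymbol\pi)\big]\Big)\le2^K.$$
Sum this over $\boldsymbol\pi\in\Pi_\eta^K$, and use $\Psi^{N+t}\le D(N+t)$ and Jensen's inequality:
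$$\mathbb E\max_{\Pi_\eta^K}\Phi\le D(N+t)+\frac{2K}t\log(2L).$$
Take $\eta=1/(NB)$. Then $L\le4(NB)^2$, so $\log(2L)\le5\ell$. The first claim now follows from (14), since $K/N\le K\ell/t$.

For the second claim, let $\lambda_k=k/N$ for $1\le k\le\lceil NB\rceil$, and put
$$Y_i=\max_k\Big(\log\frac{m_i^{N-t}(\lambda_k)}{X_i(\lambda_k)}\Big)_+.$$
By (13) and the union bound, $\mathbb EY_i\le(1+\log\lceil NB\rceil)/t\le3\ell/t$.

If $\lambda\le B$, round it up to the nearest $\lambda_k$. Since $X_i$ is decreasing, (2) and (7) give
$$\lambda+u_i(\pi_ig_{ii}X_i(\lambda))\ge\lambda_k-\frac1N+u_i\big(\pi_ig_{ii}m_i^{N-t}(\lambda_k)\big)-Y_i\ge W_i^{N-t}+\pi_i-\frac1N-Y_i.$$
If $\lambda>B$, the final lower bound holds by (12). Thus $V_i\ge W_i^{N-t}-1/N-Y_i$. Take expectations and sum over $i$. ■

*Proof of Lemma 3:* Let $(\mathbf p,\boldsymbol\theta)$ be optimal in (5) for $M=N+t$, with array gains $a_i=M-\sum_{j\ne i}\theta_{ij}^2$. Drop each user independently with probability $\delta=4t/M$, and define
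$$Z_i=\delta a_i+\sum_{j\ne i,\ j\text{ dropped}}\theta_{ij}^2.$$
This variable has mean $\delta M=4t$. The Chernoff bound for independent terms in $[0,1]$ gives $\Pr(Z_i<2t)\le e^{-t/2}\le1/N$.

Set $\theta_{ij}=0$ for every dropped $j$. If user $i$ is dropped or has $Z_i<2t$, silence it by setting $p_i$ and all its $\theta_{ij}$ to zero. With a budget of $N-t=M-2t$ antennas, each remaining user has array gain
$$a_i+(Z_i-\delta a_i)-2t\ge(1-\delta)a_i.$$
The new point is therefore feasible. A remaining user receives no more interference than before, so by concavity it keeps at least a fraction $1-\delta$ of its utility.

Each user remains with probability at least $1-\delta-1/N$. Averaging gives $D(N-t)\ge(1-2\delta-1/N)D(N+t)$, and $2\delta+1/N\le9t/N$. ■

## Appendix C

*Proof of Proposition 2:* Take $K=2N$, $g_{ii}=1/N$ and $g_{ij}=\delta^{-2}$ for $i\ne j$, where $\delta>0$ will be small. Let $f^*=\max_{0\le x\le1}x\log(2-x)$, attained at $x^*\in(0,1)$. We show that local rules achieve at most $Nf^*+O(\log^2N)$, whereas $\mathbb E\,U^*\ge Nf^*+\Omega(\sqrt N)$.

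*Local rules.* Condition on the shared randomness, so that the transmitters act independently. Let
$$T_i=\{j\ne i:|\mathbf z_{ij}^\dagger\mathbf v_i|^2\le\delta\}.$$
If $j\notin T_i$ for some $i\ne j$, then $\gamma_j\le\delta|\mathbf z_{jj}|^2/N$.

For a set $T$ of other users, let $a_j(T)$ be the squared distance from $\mathbf z_{jj}$ to the span of $\{\mathbf z_{jk}\}_{k\in T}$. By compactness,
$$\max\{|\mathbf z_{jj}^\dagger\mathbf v|^2:|\mathbf v|\le1,\ |\mathbf z_{jk}^\dagger\mathbf v|^2\le\delta\text{ for }k\in T\}$$
decreases to $a_j(T)$ as $\delta\to0$. There are finitely many sets $T$, and this quantity is dominated by $|\mathbf z_{jj}|^2$. We can therefore fix $\delta$, depending only on $N$, so that every local rule satisfies
$$\mathbb E\,U\le1+\sum_j\Big[\prod_{i\ne j}(1-q_{ij})\Big]\,\mathbb E\log\big(1+a_j(T_j)/N\big),\tag{15}$$
where $q_{ij}=\Pr(j\notin T_i)$.

Let $A=\{j:\sum_{i\ne j}q_{ij}\le\log N\}$ and $b=|A|$. For $j\notin A$ the product in (15) is at most $1/N$, so these users contribute at most $2\log2$ in total. For $j\in A$, let $d_j$ be the number of other members of $A$ that lie outside $T_j$. By the definition of $A$,
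$$\sum_{j\in A}\mathbb Ed_j\le b\log N.$$

Fix a set $A_j\subseteq A\setminus\{j\}$ of size $\min(b-1,N)$. Then $\mathbb Ea_j(A_j)\le(N-b)_++1$. For each $F\subseteq A_j$, the difference $a_j(A_j\setminus F)-a_j(A_j)$ is a sum of $|F|$ independent unit exponentials. Hence
$$\Xi_j=\max_{F\subseteq A_j}\big[a_j(A_j\setminus F)-a_j(A_j)-2|F|\log(2N)\big]$$
satisfies $\mathbb Ee^{\Xi_j/2}\le\sum_FN^{-|F|}\le e$, and so $\mathbb E\,\Xi_j\le2$. Taking $F=A_j\setminus T_j$ gives
$$\mathbb Ea_j(T_j)\le(N-b)_++3+2\log(2N)\,\mathbb Ed_j.$$
By Jensen's inequality and $b\le2N$, the users in $A$ contribute at most
$$b\log\Big(1+\frac{(N-b)_+}N\Big)+\frac{3b+2b\log N\log(2N)}N\le Nf^*+O(\log^2N).$$

*Full channel knowledge.* Form $b=\lceil x^*N\rceil$ disjoint pairs of users. In each pair, activate the user with the larger $|\mathbf z_{ii}|^2$, and zero-force among the active users.

Each active user has SINR $\gamma=YZ/N$. Here $Y$ is the larger of two independent Gamma$(N,1)$ variables, and $Z$ is an independent Beta$(N-b+1,b-1)$ variable. We have $\mathbb EY=N+\Theta(\sqrt N)$ and $\mathbb E(Y-N)^2\le2N$. With $\gamma_0=1-x^*$, we also have $\gamma_0\le\mathbb EZ\le\gamma_0+1/N$ and $\operatorname{Var}Z\le1/N$. Therefore
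$$\mathbb E\gamma\ge\gamma_0+\Omega(1/\sqrt N),\qquad \mathbb E(\gamma-\gamma_0)^2=O(1/N).$$
Taylor's theorem gives
$$\log(1+\gamma)\ge\log(1+\gamma_0)+\frac{\gamma-\gamma_0}{1+\gamma_0}-\frac{(\gamma-\gamma_0)^2}2.$$
Taking expectations and summing over the active users yields $\mathbb E\,U^*\ge Nf^*+\Omega(\sqrt N)$. ■

## Appendix D

*Proof of Proposition 3:* Choose $C$ so that $\eta^2N\ge15\ell$.

*Discretization.* Use (6) to change variables from $\lambda$ to $m$ in (7):
$$W_i^M=\inf_{m>0}\big[u_i(\pi_ig_{ii}m)+(M-\Lambda_i(m))_+/m\big]-\pi_i.$$
Values of $m$ with $\Lambda_i(m)\ge M$ do not change the infimum, because $u_i$ is continuous and nondecreasing. For $M\le N$ we claim that
$$W_i^M\le R_i(\pi_i;M-\Lambda_i)\le W_i^M+\eta.\tag{16}$$
The first inequality is immediate. For the second, there are three cases.

- If $m$ lies within the range of $\mathcal M$, round it up. The first term in the bracket increases by at most $\eta$, by (2), and the second does not increase.
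- If $m<\min\mathcal M$, round it up. Since $\min\mathcal M\le\eta N/S$, the first term is then at most $\eta$.
- If $m>\max\mathcal M=N/\eta$, round it down. The first term does not increase, and the second is then at most $\eta$.

The quantity $R_i(x;f)$ is nondecreasing in $f_+$. By (12) and (16), it lies in $[-1,B-1]$ whenever $f\le N$.

*Sampling.* Let $\boldsymbol\pi^*$ maximize $\Psi^{N-5\Delta}$ over $\Pi_\eta^K$, and let $\Lambda_i^*$ be the corresponding functions $\Lambda_i$. Consider the guess $x_k=\pi^*_{j_k}$. Call user $i$ *accurate* if
$$|\min(\hat\Lambda_i(m),N)-\min(\Lambda_i^*(m),N)|\le\Delta\quad\text{for all }m\in\mathcal M.$$

Each $\hat\Lambda_i(m)$ is a sum of independent terms in $[0,K/n]$, and its mean is $\Lambda_i^*(m)$. If the mean is at most $N$, Bernstein's inequality bounds the probability of failure at $m$ by $2\exp(-n\Delta^2/(3KN))$. If the mean exceeds $N$, scaling the terms down to mean $N$ gives the same bound. By the choice of $n$, user $i$ is inaccurate with probability at most $\eta^2/(2\beta B)$.

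In (8), let each $y_j$ be the point mass at $\pi_j^*$. For an accurate user, the constraints hold with $e_i=0$. Such a user also has $(N-4\Delta-\hat\Lambda_i)_+\ge(N-5\Delta-\Lambda_i^*)_+$ on $\mathcal M$, and hence $r_i(\pi_i^*)\ge W_i^{N-5\Delta}(\boldsymbol\pi^*)$.

For an inaccurate user, the constraints hold with $e_i=K/\Delta\le\beta/\eta$. Its contribution to the objective then falls short of $W_i^{N-5\Delta}(\boldsymbol\pi^*)$ by at most $B+B\beta/\eta\le2B\beta/\eta$. Thus the expected optimal value of (8) for this guess is at least
$$\Psi^{N-5\Delta}(\boldsymbol\pi^*)-\eta K.$$

*Rounding.* Fix an optimal solution of (8), and suppose that $e_i\le1$. At each constrained $m$, the value $\Lambda_i(m)$ for the random candidate has mean at most $\hat\Lambda_i(m)+2\Delta\le N$. By Bernstein's inequality, except with probability $Le^{-\eta^2N/3}$, we have $\Lambda_i(m)\le\hat\Lambda_i(m)+3\Delta$ at every such $m$. In that event,
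$$(N-\Delta-\Lambda_i)_+\ge(N-4\Delta-\hat\Lambda_i)_+\quad\text{on all of }\mathcal M,$$
so the $i$th term of $\hat\Psi$ is at least $r_i(\pi_i)$.

In every other case the $i$th term is at least $r_i(\pi_i)-B$. At most $\sum_ie_i$ users have $e_i>1$, and the penalty in (8) pays for them. Moreover $BLe^{-\eta^2N/3}\le\eta$, because $BL/\eta\le4(NB)^3\le e^{5\ell}$. The output scores at least as well as this candidate, so
$$\mathbb E\,\hat\Psi(\hat{\boldsymbol\pi})\ge\Psi^{N-5\Delta}(\boldsymbol\pi^*)-2\eta K.$$

*Conclusion.* Lemmas 1 and 2, together with (16) and (14), give
$$\mathbb E\,U(\mathbf v(\hat{\boldsymbol\pi}))\ge\mathbb E\,\hat\Psi(\hat{\boldsymbol\pi})-\eta K-\frac{4K\ell}\Delta\ge(1-\eta)D(N-5\Delta)-5\eta K-\frac{4K\ell}\Delta.$$
Lemmas 3 and 2 with $t=5\Delta$ give
$$D(N-5\Delta)\ge(1-45\eta)\Big(\mathbb E\,U^*-\frac{11K\ell}{5\Delta}\Big).$$
Since $\ell/\Delta\le\eta/15$, the expected utility is at least $(1-46\eta)\,\mathbb E\,U^*-6\eta K$. Finally, there are $L^n$ guesses, and $\log L=O(\log(B/\varepsilon))$. ■

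## Appendix E

*Proof of Proposition 4:* By the PCP theorem [16], there are constants $a>a'>0$ for which it is NP-hard to distinguish $n$-vertex graphs with independence number $\alpha\ge an$ from those with $\alpha\le a'n$.

Fix an integer $Q\ge16/((a-a')\log2)$. Replace each vertex by a group of $QN$ users, so that $K=QNn$. Set $g_{ii}=1/N$. Set $g_{ij}=4Q^2$ for users in adjacent groups, and set all other cross gains to zero. Choose $N$ polynomial in $n$ and large enough that $K\le N^{1+c}$.

Activating the groups of a maximum independent set shows that $D(N)\ge K(\alpha/n)\log2$.

Conversely, take any feasible point of (5) with $M=N$, and call a user *active* if its SINR exceeds $1/Q$. Inactive users contribute at most $K/Q$ in total, and each active user contributes at most $\log2$. An active user has power greater than $1/Q$ and receives interference less than $Q$. If $i$ and $j$ are active users in adjacent groups, it follows that $4Q(1-\theta_{ij})^2<Q$, so $\theta_{ij}>1/2$.

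The antenna budget then implies that each active user has fewer than $4N$ active users in adjacent groups. Hence the groups containing at least $4N$ active users form an independent set, and
$$D(N)\le\alpha QN\log2+4Nn\log2+K/Q\le K\Big(\frac\alpha n\log2+\frac4Q\Big).$$

By Proposition 1, $\mathbb E\,U^*=D(N)+o(K)$ as $N\to\infty$. For large $n$, the values of $\mathbb E\,U^*/K$ in the two cases are therefore separated by at least $\frac12(a-a')\log2$. Any $\varepsilon_0<\frac14(a-a')\log2$ has the required property. ■
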